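# Imitating the Oracle Test of Independence: Exact Minimax Regret and Its Connection with the Detection Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzalez, Silva, Videla and Orchard design tests of independence by imitating the log-likelihood ratio of an oracle that knows the distribution, and they call the imitation error the regret. This work determines how small the regret can be. We consider densities on the $d$-dimensional torus that are bounded away from zero and infinity and whose square roots lie in a Sobolev ball of order $s$. For $s>d/4$, the minimax regret is asymptotically equal, constant included, to the least mutual information that a test can detect. Both are an explicit multiple of $n^{-4s/(4s+d)}$, so the oracle's statistic can be learned faster than its own expectation. For $s<d/4$ the equivalence fails. The regret is then $n^{-2s/d}\exp(-\Theta(\sqrt{\log n}))$, which is also the minimax rate for estimating mutual information over the class. Finally, an unpruned median tree attains the optimal regret order $n^{-2/3}$ for positive Lipschitz copula densities with arbitrary continuous marginals.

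## I. Introduction

An oracle that knows the law $P$ of a pair $Z=(X,Y)$ tests it against the product $Q^*$ of its marginals using the statistic

$$i_n\equiv\frac1n\sum_{i=1}^n\log\frac{dP}{dQ^*}(Z_i). \tag{1}$$

Its mean is the mutual information (MI), denoted by $I$. Gonzalez *et al.* [1] proposed to judge a data-driven statistic $\hat i$ by its *regret* $i_n-\hat i$, and they derived a tree-structured test from this principle. Their bound on the regret passes through $I$. It therefore contains the term $i_n-I$, which has order $n^{-1/2}$ under a fixed alternative.

We ask what the smallest achievable regret is, and whether their principle demands more than testing does. A test only has to separate the null from weak alternatives. A statistic with small regret has to follow the oracle under every alternative, however strong.

The closest results concern efficient estimation. Berrett, Samworth and Yuan [2] showed that weighted nearest-neighbour entropy estimators are within $o(n^{-1/2})$ of the oracle average of $-\log f(Z_i)$. Birgé and Massart [3] and Laurent [4] obtained root-$n$ estimators of smooth functionals by adding a quadratic correction to a pilot estimate. For $\int f^2$, the bounds of Laurent [4] and of Giné and Nickl [5] already give a remainder of the order obtained here. We know of no result that identifies the smallest possible remainder for entropy or MI. For rough Hölder densities on an interval, Kerkyacharian and Picard [6] showed that the lower bound $n^{-4s/(4s+1)}$ of [3] is attained. Han *et al.* [7] found the slower entropy rates that arise when the density may vanish.

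On the testing side, Ingster [8] and Berrett, Kontoyiannis and Samworth [9] studied minimax separation from independence, and Ermakov [10] found the exact constant for detecting a signal in white noise. Our weights and our least favourable prior have Ermakov's form. Related weights occur in the work of Donoho and Nussbaum [11] on quadratic functionals.

Our main result (Theorem 1) is that, for $s>d/4$, imitating the oracle uniformly over the class costs exactly as much as detecting dependence. This replaces the $o(n^{-1/2})$ guarantee of efficiency theory by an optimal rate and an optimal constant. Our second result (Theorem 2) shows that $d/4$ is the true threshold. Below it, imitation is polynomially harder than detection, and the Birgé–Massart rate is not attainable for MI. Our third result (Theorem 3) returns to the trees of [1].

### A. Organization of the Paper

Section II fixes the model, and Section III defines the two minimax problems. Section IV constructs the statistic, and Section V states the main results. Section VI treats median trees, and Section VII concludes. The longer proofs are in the Appendices.

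## II. Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$. The observations $Z_i=(X_i,Y_i)$ are i.i.d. in $\mathbb T^p\times\mathbb T^q$, where $p,q\ge1$ and $d=p+q$. Their density is $f$, with marginals $f_X$ and $f_Y$. For a function $u$ with Fourier coefficients $u_k$, put

$$|u|_s^2\equiv\sum_{k\in\mathbb Z^d}|k|^{2s}|u_k|^2,\qquad \|u\|_*\equiv\|u\|_\infty+|u|_s .$$

For $s,L>0$ and $B>1$, the model is

$$\mathcal F=\mathcal F_d(s,L,B)\equiv\big\{\text{densities } f=g^2:\ B^{-1}\le g\le B,\ |g|_s\le L\big\}.$$

For $s=1$, the last condition bounds the Fisher information $\int|\nabla f|^2/f$ by $16\pi^2L^2$.

Positive constants $c,C$ may change from line to line and depend only on parameters that are held fixed. The symbols $O_P$ and $o_P$, and all limits in law, are uniform over the class in question.

### A. Two Standard Facts

**(F1)** We have $\|uv\|_*\le C\|u\|_*\|v\|_*$. If $\Psi$ is smooth near a compact interval, then $u\mapsto\Psi(u)$ maps $\|\cdot\|_*$-bounded sets of functions with values in that interval to $\|\cdot\|_*$-bounded sets [12, Sec. 2.8]. Hence $\|f\|_*\le C$ on $\mathcal F$, and there is an $L'$ such that $f_X\in\mathcal F_p(s,L',B)$ and $f_Y\in\mathcal F_q(s,L',B)$.

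**(F2)** A *multiplier* is a nonzero, even, smooth, compactly supported function $\lambda:\mathbb R^d\to[0,1]$. For $N\ge1$, its kernel is $\Lambda_N(z)=\sum_k\lambda(k/N)e^{2\pi\mathrm i k\cdot z}$. We have $\|\Lambda_N\|_\infty\le CN^d$ and, by Poisson summation, $\|\Lambda_N\|_1\le C$. Also $\|\Lambda_N\|_2^2\sim N^d\|\lambda\|_2^2$.

We write $K_N$ for the kernel of a fixed multiplier that equals $1$ on the unit ball. By Parseval's identity,

$$\|u-K_N*u\|_2\le N^{-s}|u|_s,\qquad |\langle v,u-K_N*u\rangle|\le N^{-2s}|u|_s|v|_s. \tag{2}$$

## III. Regret and Detection: Two Minimax Problems

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Overestimating $i_n$ produces false alarms and underestimating it produces misses, so we control the two sides separately.

**Definition 1.** The *minimax regret* $\mathcal R_n(\alpha,\beta)$ is the infimum of the $\rho\ge0$ for which some statistic $\hat i$ satisfies

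$$\mathbb P(i_n-\hat i<0)\le\alpha\quad\text{and}\quad\mathbb P(i_n-\hat i>\rho)\le\beta\qquad\text{for all } f\in\mathcal F.$$

This is the excess-length criterion for one-sided confidence bounds (see [13]), applied to a random target.

**Definition 2.** The *detection limit* $\mathcal D_n(\alpha,\beta)$ is the infimum of the $\tau>0$ for which some test has type I error at most $\alpha$ at every product density in $\mathcal F$, and type II error at most $\beta$ at every $f\in\mathcal F$ with $I\ge\tau$.

One inequality between these quantities is a quantitative form of the principle in [1].

**LEMMA 1.** *For $\eta>0$ and $0<\beta'<\beta$, there is a $C$ such that*

$$\mathcal D_n(\alpha,\beta)\le(1+\eta)\,\mathcal R_n(\alpha,\beta')+C/n .$$

*This holds for any class on which $\log(dP/dQ^*)$ is uniformly bounded.*

*Proof.* Let $\hat i$ and $\rho$ satisfy Definition 1 for $(\alpha,\beta')$, and reject independence when $\hat i>0$. Under independence $i_n=0$, so the level is at most $\alpha$.

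On compact subsets of $(0,\infty)$ we have $t\log^2t\le C(t\log t-t+1)$. Hence $\operatorname{Var}(i_n)\le CI/n$. If $I\ge(1+\eta)\rho+C/n$ with $C$ large, Chebyshev's inequality gives $\mathbb P(i_n\le\rho)\le\beta-\beta'$. Finally, $\hat i\le0$ implies that $i_n\le\rho$ or $i_n-\hat i>\rho$. $\square$

## IV. A Statistic That Follows the Oracle

Write $\ell_n(f)\equiv n^{-1}\sum_i\log f(Z_i)$, so that $i_n=\ell_n(f)-\ell_n(f_X)-\ell_n(f_Y)$. In this section we approximate a single such term, and $d\ge1$ is arbitrary.

### A. The Pilot

An exact constant requires a pilot whose *error* stays in the Sobolev ball of the original radius $L$. The triangle inequality would only give $2L$. We obtain the right radius by taking the smoothest member of a convex confidence set.

**LEMMA 2.** *Let $\theta=\min\{3s/(2s+d),\,2s/d\}$. From $m$ observations of $f=g^2\in\mathcal F$, one can construct $\hat g$ with $B^{-1}\le\hat g\le B$ and $|\hat g|_s\le L$ such that, with probability at least $1-C/m$,*

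$$|g-\hat g|_s\le L\qquad\text{and}\qquad\|g-\hat g\|_3^3\le Cm^{-\theta}\log^2m. \tag{3}$$

See Appendix I for the proof.

### B. The Quadratic Correction

Fix a function $\gamma$ with values in $[B^{-1},B]$ and a multiplier $\lambda$. Consider the signed measures $\mu_z\equiv\delta_z/(2\gamma(z))-\frac12\gamma(z')\,dz'$. The mean of $\mu_Z$ has density

$$w\equiv(f-\gamma^2)/(2\gamma).$$

From $n'$ observations, form

$$U\equiv\frac{2}{n'(n'-1)}\sum_{i\ne j}\iint\Lambda_N(z-z')\,\mu_{Z_i}(dz)\,\mu_{Z_j}(dz'). \tag{4}$$

**LEMMA 3.** *We have $\mathbb EU=2\langle w,\Lambda_N*w\rangle$. Let $\lambda$ be fixed and let $(f,\gamma,N,n')$ vary so that $N\to\infty$, $N^d/n'\to0$ and $n'\|w\|_2^2/N^d\to0$. Then*

$$\frac{n'\,(U-\mathbb EU)}{\|\lambda\|_2\sqrt{N^d/2}}\Rightarrow\mathcal N(0,1).$$

See Appendix II for the proof.

### C. The Statistic

Let $\lambda_*(\xi)\equiv(1-|\xi|^{2s})_+$, and take a multiplier $\lambda\ge\lambda_*$. Choose disjoint blocks $S_1,S_2$ of $m=\lceil n/\log n\rceil$ observations each. For $b=1,2$:

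1. Compute the pilot $\hat g_b$ from $S_b$.
2. Compute $U_b$ by (4), with $\gamma=\hat g_b$, from the observations outside $S_b$.
3. Set $\hat\Delta_b=1-\|\hat g_b\|_2^2+U_b$.

Every observation is then scored by a pilot that has not seen it:

$$\hat\ell\equiv\frac1n\sum_{i\notin S_1}\big[\log\hat g_1^2(Z_i)+\hat\Delta_1\big]+\frac1n\sum_{i\in S_1}\big[\log\hat g_2^2(Z_i)+\hat\Delta_2\big]. \tag{5}$$

**LEMMA 4.** *Let $s>d/4$, $N\asymp n^{2/(4s+d)}$ and $\sigma_n=\|\lambda\|_2\sqrt{N^d/2}\,/n$. Then*

$$\ell_n(f)-\hat\ell=b_n+\sigma_nW_n,$$

*where the random variables $b_n$ and $W_n$ satisfy $0\le b_n\le2L^2N^{-2s}$ and $W_n\Rightarrow\mathcal N(0,1)$.*

See Appendix III for the proof.

## V. Main Results

Let $\zeta_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$, and put $\zeta=\zeta_\alpha+\zeta_\beta>0$. With $\omega_d$ the volume of the unit ball, set

$$V\equiv\int\lambda_*^2=\frac{8s^2\omega_d}{(d+2s)(d+4s)},\qquad N_n\equiv\left(\frac{8sL^2n}{d\,\zeta\sqrt{V/2}}\right)^{2/(4s+d)},$$

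$$\rho_n\equiv2L^2N_n^{-2s}+\frac{\zeta}{n}\sqrt{\frac{VN_n^d}2}=2\Big(1+\frac{4s}d\Big)L^2N_n^{-2s}. \tag{6}$$

**THEOREM 1.** *If $s>d/4$, then*

$$\lim_{n\to\infty}\frac{\mathcal R_n(\alpha,\beta)}{\rho_n}=\lim_{n\to\infty}\frac{\mathcal D_n(\alpha,\beta)}{\rho_n}=1 .$$

See Appendix IV for the proof.

### A. Remarks about Theorem 1

**1:** Consider two scalar variables with Fisher information at most $\mathcal J$. The common value is $\frac14\big(9\mathcal J\zeta^2/\pi\big)^{1/3}n^{-2/3}$. In every case it is free of $B$.

**2:** The exponent $4s/(4s+d)$ exceeds $1/2$ and tends to $1$ as $s$ grows. Extra smoothness therefore keeps reducing the regret after it has stopped improving the rate of MI estimation.

**3:** The difference $i_n-I$ is the sample average of the efficient influence function of MI. Theorem 1 thus gives the smallest remainder that an efficient estimator of MI can have uniformly over $\mathcal F$.

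### B. Rough Densities: Imitation Is Harder than Detection

**THEOREM 2.** *If $0<s<d/4$, there are constants $0<c<C$ such that, for all large $n$,*

$$n^{-2s/d}e^{-C\sqrt{\log n}}\le\mathcal R_n(\alpha,\beta)\le n^{-2s/d}e^{-c\sqrt{\log n}} .$$

*The same bounds hold if $i_n$ is replaced by $I$ in Definition 1. In contrast, $\mathcal D_n(\alpha,\beta)\le Cn^{-4s/(4s+d)}$, so $\mathcal R_n/\mathcal D_n$ grows at least as fast as a power of $n$.*

See Appendix V for the proof. The bound on $\mathcal D_n$ follows from [9]. The gap comes from spikes of fixed height that are narrower than the spacing of the sample. A Sobolev ball contains many of them, whereas a Hölder ball contains none. Close pairs of observations reveal that spikes are present, but the sample cannot determine how much information they carry.

## VI. Tree-Structured Partitions

We now remove periodicity and all smoothness of the marginals. Let $X$ and $Y$ be real, with continuous distribution functions. For $B>1$, let $\mathcal C_B$ be the class of their joint laws whose copula density is $B$-Lipschitz with values in $[B^{-1},B]$. We take $n$ even, since dropping one observation changes $i_n$ by $O(1/n)$.

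Split the sample into halves. On one half, grow the median tree $T$ of [1] with alternating axes and cuts at sample points. Stop at the even depth for which the number of leaves satisfies $|T|\le n^{2/3}<4|T|$, and do not prune. With the empirical law $\hat P$ of the other half, evaluate the statistic of [1] on the leaves $A=A^1\times A^2$:

$$\hat D_1=\sum_A\hat P(A)\log\frac{\hat P(A)}{\hat P_X(A^1)\hat P_Y(A^2)} .$$

Exchange the halves to obtain $\hat D_2$, and apply Miller's bias correction [14]:

$$\hat i_{\rm tree}\equiv\tfrac12(\hat D_1+\hat D_2)-|T|/n .$$

**THEOREM 3.** *Uniformly over $\mathcal C_B$, we have $i_n-\hat i_{\rm tree}=O_P(n^{-2/3})$. The minimax regret over $\mathcal C_B$ is of exact order $n^{-2/3}$.*

See Appendix VI for the proof. The leaves have mass of order $n^{-2/3}$, so this tree is much deeper than those analysed in [1], whose leaves have mass at least of order $n^{-l}$ with $l<1/3$.

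## VII. Summary and Final Discussion

For $s>d/4$, nothing is lost by designing a test of independence through the regret. A statistic with asymptotically minimax regret, thresholded at zero, detects dependence at the optimal constant. For $s<d/4$, no regret guarantee can certify the optimal detection rate.

### A. Limitations and Future Work

Theorems 1 and 2 assume a periodic density bounded away from zero. Their statistics use $(s,L,B)$, and we make no claim about the cost of computing them. The boundary case $s=d/4$, the coefficient of $\sqrt{\log n}$ in Theorem 2, and the price of adapting to an unknown $s$ remain open.

## Appendix I: Proof of Lemma 2

Steps 1 and 2 follow Nemirovski's multiscale method (see [15]).

**Step 1.** Let $\epsilon=\sqrt{\log m/m}$, and call $N\in\{1,2,4,\dots\}$ admissible if $\epsilon N^{d/2}\le1$. Let $\hat P$ be the empirical law. The variable $K_N(z-Z)$ is bounded by $CN^d$ and has variance at most $CN^d$. Apply Bernstein's inequality on a grid of mesh $m^{-3}$, and use $\|\nabla K_N\|_\infty\le CN^{d+1}$ between grid points. For a large $C_1$, with probability at least $1-C/m$,

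$$\|K_N*(\hat P-f)\|_\infty\le C_1\epsilon N^{d/2}\quad\text{for all admissible }N. \tag{7}$$

Fix a countable $L^1$-dense subset of $\mathcal F$. Let $\tilde f$ be its first member that satisfies (7) in place of $f$, with $2C_1$ in place of $C_1$. Put $\tilde f=1$ if there is none. On the event (7) such a member exists, and $u=f-\tilde f$ satisfies

$$\|K_N*u\|_\infty\le3C_1\epsilon N^{d/2},\qquad|u|_s\le C,\qquad\|u\|_\infty\le B^2.$$

**Step 2.** For $6C_1\epsilon\le t\le B^2$, take the largest admissible $N$ with $3C_1\epsilon N^{d/2}\le t/2$. Then $N\ge c(t/\epsilon)^{2/d}$, and (2) gives

$$\operatorname{vol}\{|u|>t\}\le4t^{-2}\|u-K_N*u\|_2^2\le C\epsilon^{4s/d}t^{-2-4s/d}.$$

Let $t_1=\epsilon^{2s/(2s+d)}$, which exceeds $6C_1\epsilon$ for large $m$. Then

$$\|u\|_3^3\le t_1^3+C\epsilon^{4s/d}\int_{t_1}^{B^2}t^{-4s/d}\,dt .$$

This is at most $Ct_1^3$ if $4s>d$, and at most $C\epsilon^{4s/d}\log m$ otherwise. Since $|g-\tilde f^{1/2}|\le B|u|$, we obtain $\|g-\tilde f^{1/2}\|_3\le\delta$, where $\delta^3=Cm^{-\theta}\log^2m$.

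**Step 3.** The set

$$\mathcal K=\{v:\ B^{-1}\le v\le B,\ \|v-\tilde f^{1/2}\|_3\le\delta\}$$

is convex and closed in $L^2$. Its intersection with $\{|v|_s\le L\}$ is nonempty and compact in $L^2$. Hence the lower semicontinuous function $|\cdot|_s$ has a minimizer $\hat g$ on $\mathcal K$, and $|\hat g|_s\le L$. The choice is measurable because $\tilde f$ takes countably many values.

On (7) we have $g\in\mathcal K$, so $\|g-\hat g\|_3\le2\delta$. Minimality along the segment from $\hat g$ to $g$ gives $\langle\hat g,g-\hat g\rangle_s\ge0$ for the bilinear form associated with $|\cdot|_s^2$. Therefore $|g-\hat g|_s^2\le|g|_s^2-|\hat g|_s^2\le L^2$. $\square$

## Appendix II: Proof of Lemma 3

The formula for the mean follows from independence. Hoeffding's decomposition gives

$$U-\mathbb EU=\frac4{n'}\sum_i\big(\phi(Z_i)-\mathbb E\phi\big)+\frac4{n'(n'-1)}\sum_{i<j}H(Z_i,Z_j).$$

Here $\phi=(\Lambda_N*w)/(2\gamma)$, and $H$ is the doubly centred version of

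$$H_0(z,z')=\frac{\Lambda_N(z-z')}{4\gamma(z)\gamma(z')}.$$

The linear part has variance at most $C\|w\|_2^2/n'=o(N^d/n'^2)$, so it is negligible.

Since $\|\Lambda_N\|_1\le C$, we have $|H-H_0|\le C$. The hypotheses imply $\|w\|_2\to0$, and $f/\gamma^2=1+2w/\gamma$ is bounded. Hence

$$\mathbb EH^2=\tfrac1{16}\|\Lambda_N\|_2^2\big(1+O(\|w\|_1)\big)+O(1)\sim\tfrac1{16}N^d\|\lambda\|_2^2 .$$

Put $G(z,z')=\mathbb E[H(Z,z)H(Z,z')]$. Hall's theorem [16, Th. 1] states that, for symmetric degenerate kernels, $\sum_{i<j}H(Z_i,Z_j)$ is asymptotically $\mathcal N(0,n'^2\,\mathbb EH^2/2)$ provided that

$$\big(\mathbb EG^2+\mathbb EH^4/n'\big)\big/(\mathbb EH^2)^2\to0 .$$

By (F2), $\mathbb EH^4\le CN^{3d}$. Moreover $|G(z,z')|\le C+C(|\Lambda_N|*|\Lambda_N|)(z-z')$, so Young's inequality gives $\mathbb EG^2\le CN^d$. The ratio is therefore $O(N^{-d}+N^d/n')$, which tends to zero. The asymptotic variance of $U$ is $8\,\mathbb EH^2/n'^2$, as claimed. $\square$

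## Appendix III: Proof of Lemma 4

Let $\Delta_b=\int f\log(f/\hat g_b^2)$. By (5),

$$\ell_n(f)-\hat\ell=\Big(1-\frac mn\Big)(\Delta_1-\hat\Delta_1)+\frac mn(\Delta_2-\hat\Delta_2)+E_1+E_2, \tag{8}$$

where $nE_b$ is the sum of $\log(f/\hat g_b^2)(Z_i)-\Delta_b$ over the observations scored by $\hat g_b$.

Fix $b$, condition on $S_b$, and assume (3). Write $\gamma=\hat g_b$ and $v=g-\gamma$. Note that $\sigma_n\asymp N^{-2s}$ and that

$$\frac{3s}{2s+d}>\frac{4s}{4s+d}\ \ \text{(because } s>d/4\text{)},\qquad\frac d{2s+d}<\frac{2d}{4s+d}.$$

Together with $\|v\|_2\le\|v\|_3$, these inequalities and (3) give

$$\|v\|_3^3=o(\sigma_n),\qquad n\|v\|_2^2=o(N^d). \tag{9}$$

The term $E_b$ is centred and has variance at most $C\|v\|_2^2/n=o(\sigma_n^2)$.

Taylor's formula gives $g^2\log(g^2/\gamma^2)-g^2+\gamma^2=2v^2+O(|v|^3)$. Thus

$$\Delta_b=1-\|\gamma\|_2^2+2\|v\|_2^2+O(\|v\|_3^3).$$

Next, $w=v+v^2/(2\gamma)$ and $|w|\le C|v|$. By the inequalities of Hölder and Young,

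$$|\langle w,\Lambda_N*w\rangle-\langle v,\Lambda_N*v\rangle|\le\|w-v\|_{3/2}\,\|\Lambda_N\|_1\,\|w+v\|_3\le C\|v\|_3^3 .$$

Consequently,

$$\Delta_b-\hat\Delta_b=2\sum_k\big(1-\lambda(k/N)\big)|v_k|^2-(U_b-\mathbb EU_b)+o(\sigma_n). \tag{10}$$

Since $0\le1-\lambda(\xi)\le|\xi|^{2s}$ and $|v|_s\le L$, the first term lies in $[0,2L^2N^{-2s}]$.

We have $N^d=o(n)$ because $s>d/4$. By (9), Lemma 3 then applies along every sequence of pairs $(f,\gamma)$ that satisfy (3). Hence $(U_b-\mathbb EU_b)/\sigma_n\Rightarrow\mathcal N(0,1)$ uniformly. In particular, $\Delta_b-\hat\Delta_b=O_P(\sigma_n)$.

As $m/n\to0$, (8) equals $\Delta_1-\hat\Delta_1+o_P(\sigma_n)$. The lemma follows by taking $b_n$ to be the first term of (10) for $b=1$ when (3) holds, and $0$ otherwise. $\square$

## Appendix IV: Proof of Theorem 1

By Lemma 1 and the continuity of $\zeta$ in $\beta$, it suffices to prove $\limsup\mathcal R_n/\rho_n\le1$ and $\liminf\mathcal D_n/\rho_n\ge1$ for all $(\alpha,\beta)$. Fix $\eta\in(0,1)$ and put $N=N_n$.

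**Upper bound on the regret.** Choose a multiplier $\lambda\ge\lambda_*$ with $\|\lambda\|_2^2\le V+\eta$. A fine mollification of $\min\{1,\lambda_*+\eta'\}\mathbf 1_{\{|\xi|\le2\}}$ will do, for small $\eta'>0$.

Apply Lemma 4 to $f$. Apply it also to $f_X$ and $f_Y$, with their own dimensions and resolutions. The marginal errors are $O_P(n^{-4s/(4s+p)})$ and $O_P(n^{-4s/(4s+q)})$, and both are $o_P(\sigma_n)$. Therefore

$$\hat i=\hat\ell-\hat\ell_X-\hat\ell_Y-(\zeta_\alpha+\eta)\sigma_n$$

satisfies $i_n-\hat i=b_n+\sigma_n(W_n'+\zeta_\alpha+\eta)$, with $W_n'\Rightarrow\mathcal N(0,1)$. For large $n$, Definition 1 holds with $\rho=2L^2N^{-2s}+(\zeta+2\eta)\sigma_n$. Compare with (6) and let $\eta\to0$.

**Lower bound on the detection limit.** Direct integration gives

$$\int\lambda_*=\frac{(d+4s)V}{4s},\qquad\int|\xi|^{2s}\lambda_*=\frac{dV}{4s}. \tag{11}$$

Now choose a multiplier $\lambda\le\lambda_*$ with $\int\lambda\ge(1-\eta)\int\lambda_*$ that vanishes on $\{0\}\times\mathbb R^q$ and on $\mathbb R^p\times\{0\}$. Let $(\varphi_k)_{k\ne0}$ be the real trigonometric orthonormal system, with a cosine and a sine assigned to each pair $\pm k$. For independent uniform signs $\varepsilon_k$, set

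$$u=\sum_k\varepsilon_k\sqrt{a\lambda(k/N)}\,\varphi_k,\qquad a=(1-\eta)\frac{16sL^2}{dV}N^{-d-2s}.$$

Riemann sums, (6) and (11) give, for all choices of signs,

$$\tfrac14|u|_s^2\le(1-\eta+o(1))L^2,\qquad\tfrac12\|u\|_2^2\ge\big((1-\eta)^2+o(1)\big)\rho_n,\qquad\|u\|_2\le CN^{-s}.$$

By the definition of $N_n$,

$$\sigma\equiv na\|\lambda\|_2\sqrt{N^d/2}=(1-\eta)\,\zeta\,\|\lambda\|_2/\sqrt V<\zeta .$$

Hoeffding's inequality on a grid of polynomial size shows that the event $\mathcal E=\{\|u\|_\infty\le CN^{-s}\sqrt{\log N}\}$ has probability tending to one. Let $\Pi$ be the law of $f=1+u$ given $\mathcal E$.

Each such $f$ has uniform marginals, so $I=(\frac12+o(1))\|u\|_2^2$. The frequencies of $u^j$ have modulus at most $jN$. The binomial series therefore gives

$$\big|\sqrt f-u/2\big|_s\le\sum_{j\ge2}(jN)^s\|u\|_\infty^{j-1}\|u\|_2=o(1).$$

Thus, for large $n$, the prior $\Pi$ is supported on members of $\mathcal F$ with $I\ge(1-\eta)^3\rho_n$.

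Let $\mathcal L=\int\prod_if(Z_i)\,d\Pi$, and let $\mathbb E_0$ denote expectation under $f=1$. With $u'$ an independent copy of $u$,

$$\mathbb E_0\mathcal L^2=\mathbb E_{\Pi\otimes\Pi}(1+\langle u,u'\rangle)^n\le\mathbb P(\mathcal E)^{-2}\prod_k\cosh\big(na\lambda(k/N)\big)\le e^{\sigma^2}+o(1).$$

Let $\Theta=nU/(\|\lambda\|_2\sqrt{N^d/2})$, where $U$ is (4) with $\gamma=1$ and $n'=n$. For $f=1+u$ we have $w=u/2$ and $\mathbb EU=\frac a2\sum_k\lambda(k/N)^2$. Also $n\|w\|_2^2/N^d=O(N^{-d/2})$. By Lemma 3, $\Theta\Rightarrow\mathcal N(0,1)$ under $f=1$, and $\Theta\Rightarrow\mathcal N(\sigma,1)$ under the mixture.

Let $W\sim\mathcal N(0,1)$, $\chi(t)=e^{\sigma t-\sigma^2/2}$ and $\chi_M=\min\{\chi,M\}$. Expanding the square gives

$$\limsup_n\mathbb E_0\big(\mathcal L-\chi_M(\Theta)\big)^2\le e^{\sigma^2}-2\,\mathbb E\chi_M(W+\sigma)+\mathbb E\chi_M(W)^2 .$$

Both expectations on the right tend to $e^{\sigma^2}$ as $M\to\infty$, so the right side tends to zero. It follows that $\mathbb E_0(\mathcal L-y)_+\to\mathbb E(\chi(W)-y)_+$ for every $y$.

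Take $y=\chi(\zeta_\alpha)$. Any test $\phi_n$ of level $\alpha$ has average power

$$\mathbb E_0[\mathcal L\phi_n]\le y\alpha+\mathbb E_0(\mathcal L-y)_+\longrightarrow\mathbb P(W+\sigma>\zeta_\alpha)<1-\beta .$$

Hence $\mathcal D_n\ge(1-\eta)^3\rho_n$ for large $n$. $\square$

## Appendix V: Proof of Theorem 2

Both bounds adapt the method of polynomial approximation and moment matching of Lepski, Nemirovski and Spokoiny [17], which was also used in [7]. We have $i_n-I=O_P(n^{-1/2})$, and this is negligible because $2s/d<1/2$. The arguments below therefore apply to either target. Constants do not depend on the degree $r$.

**Lower bound.** Let $\kappa=e^{\sqrt{\log n}}$ and $M=\lceil(n\kappa)^{1/d}\rceil$. Divide $\mathbb T^d$ into $M^d$ equal cubes, and select $J=\lfloor c_0M^{d-2s}\rfloor$ of them.

Let $\psi(x,y)$ be a nonzero product of two smooth functions of mean zero, one of $x$ and one of $y$. Choose it with compact support in $(0,1)^d$ and $|\psi|\le1$. Let $\psi_j$ be its copy rescaled to the $j$-th selected cube, with the same height. With $t_0=(1-B^{-2})/2$, put

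$$f_t=1+\sum_{j\le J}t_j\psi_j,\qquad 0\le t_j\le t_0. \tag{12}$$

The function $v=\sqrt{f_t}-1$ satisfies $\|v\|_2^2\le CJM^{-d}$ and $|v|_{\lceil s\rceil}^2\le CJM^{2\lceil s\rceil-d}$. By Hölder's inequality, $|v|_s^2\le CJM^{2s-d}$. Hence $f_t\in\mathcal F$ if $c_0$ is small. The marginals are uniform, so

$$I=M^{-d}\sum_jG(t_j),\qquad G(t)=\int(1+t\psi)\log(1+t\psi).$$

Let $r$ be the least even integer with $r\ge2\sqrt{\log n}$. On $[0,t_0]$,

$$G^{(r)}(t)=(r-2)!\int\psi^r(1+t\psi)^{1-r}\ge(r-2)!\,(\|\psi\|_2/2)^r .$$

Let $\nu_0$ and $\nu_1$ put mass $2^{1-r}\binom rl$ at the points $lt_0/r$, $0\le l\le r$, for odd and for even $l$ respectively. The difference $\nu_1-\nu_0$ is a multiple of an $r$-th finite difference. Thus these probability measures share their first $r-1$ moments, and for some $t\in[0,t_0]$,

$$\int G\,d(\nu_1-\nu_0)=2^{1-r}(t_0/r)^rG^{(r)}(t)\ge e^{-Cr}.$$

Draw the $t_j$ independently from $\nu_b$, for $b=0$ or $1$. The density of the sample is

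$$\prod_j\int\prod_i\big(1+t\psi_j(Z_i)\big)\,\nu_b(dt).$$

It does not depend on $b$ unless some cube contains at least $r$ observations. Under either mixture, that event has probability at most $M^d(nM^{-d})^r\le Cn\kappa^{1-r}\to0$. The total variation distance between the mixtures therefore tends to zero.

Let $\bar I_b$ be the prior mean of $I$. The prior variance of $I$ is at most $CJM^{-2d}\le C/n$, and

$$\Gamma\equiv\bar I_1-\bar I_0\ge JM^{-d}e^{-Cr}\ge n^{-2s/d}e^{-C\sqrt{\log n}} .$$

Under mixture $b$, both $I$ and $i_n$ equal $\bar I_b+o_P(\Gamma)$. Suppose that Definition 1 held with $\rho\le\Gamma/3$. The rule $\hat i>\bar I_0+\Gamma/3$ would then separate the mixtures with total error at most $\alpha+\beta+o(1)$. This is impossible, since $\alpha+\beta<1$.

**Upper bound.** Let $\Phi(t)=t\log t$. We first estimate $\int\Phi(f)$. Let $\Psi$ be the Taylor polynomial of $\Phi$ at $B^2$ of degree $r\ge3$, and let $\Xi=\Phi-\Psi$. Since $\Phi'''(t)=-t^{-2}$, we have $|\Xi'''|\le Ce^{-cr}$ on $[B^{-2},B^2]$.

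Compute $\hat f=\hat g^2$ from half of the sample by Lemma 2. Condition on that half and assume (3). Define functions $a_j$ by

$$\sum_{j=0}^ra_j(z)t^j\equiv\Psi(t)+\sum_{j=0}^2\frac{\Xi^{(j)}(\hat f(z))}{j!}\big(t-\hat f(z)\big)^j .$$

The coefficients of $\Psi$ are at most $C^r$ in modulus, so (F1) gives $\|a_j\|_*\le C^r$. By Taylor's formula for $\Xi$ and (3),

$$\Big|\int\Phi(f)-\sum_j\int a_jf^j\Big|\le Ce^{-cr}n^{-2s/d}\log^2n. \tag{13}$$

Let $N^d=n\kappa$, with $\kappa\ge1$ to be chosen, and put $f_N=K_N*f$. Then $\|f_N\|_\infty\le C$, and

$$\int a_j(f_N^j-f^j)=j\langle a_jf^{j-1},f_N-f\rangle+O\big(C^r\|f_N-f\|_2^2\big).$$

By (2) and (F1), there is a $C_2>1$ such that

$$\sum_j\Big|\int a_j(f_N^j-f^j)\Big|\le C_2^r(n\kappa)^{-2s/d}. \tag{14}$$

The term $\int a_0$ is known. For $j\ge1$, estimate $\int a_jf_N^j$ without bias from the remaining $n'\ge n/2$ observations, using the U-statistic with kernel $\int a_j(z)\prod_{i\le j}K_N(z-z_i)\,dz$. The conditional expectation of this kernel given $l\ge1$ of its arguments has second moment at most

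$$C^r\int\big(|K_N|*|K_N|\big)^l\le C^rN^{d(l-1)} .$$

Hoeffding's decomposition and $\binom{n'}l\ge(n'/l)^l$ then bound the variance by

$$\sum_{l=1}^j\binom jl^2\binom{n'}l^{-1}C^rN^{d(l-1)}\le\frac{(Cr\kappa)^r}n. \tag{15}$$

Choose $\kappa=(eC_2)^{rd/(2s)}$ and $r=\lfloor c_2\sqrt{\log n}\rfloor$. Then (13) and (14) are at most $n^{-2s/d}e^{-c\sqrt{\log n}}$ for large $n$. Also $(Cr\kappa)^r\le e^{Cr^2}\le n^{Cc_2^2}$. For small $c_2$, (15) therefore makes the total stochastic error polynomially smaller than $n^{-2s/d}$.

The same argument, with the same $N$ and $r$, applies to $f_X$ and $f_Y$. Lowering the dimension increases $\theta$ and decreases the bound (15), and $C_2$ can be chosen to serve all three densities. We obtain an estimator of $I=\int\Phi(f)-\int\Phi(f_X)-\int\Phi(f_Y)$ that is within $n^{-2s/d}e^{-c\sqrt{\log n}}$ of both $I$ and $i_n$, with probability tending to one. Shifting it down by this amount, and decreasing $c$, proves the upper bound.

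**Detection.** Consider densities on $[0,1]^d$ for which $\|f\|_\infty$ and $|f-f_Xf_Y|_s$ are bounded by fixed constants. By [9, Cor. 5 and Ex. 6], there is a level-$\alpha$ test with type II error at most $\beta$ whenever $\|f-f_Xf_Y\|_2^2\ge Cn^{-4s/(4s+d)}$. The hypotheses hold on $\mathcal F$ by (F1). The bound on $\mathcal D_n$ follows from

$$I\le\int\frac{(f-f_Xf_Y)^2}{f_Xf_Y}\le B^4\|f-f_Xf_Y\|_2^2 .\qquad\square$$

## Appendix VI: Proof of Theorem 3

Applying the marginal distribution functions leaves $i_n$ and $\hat i_{\rm tree}$ almost surely unchanged. We may therefore assume that $f$ is the copula density on $[0,1]^2$. Put $n'=n/2$ and $h=|T|^{-1/2}\asymp n^{-1/3}$.

**Shape of the leaves.** The relative Vapnik–Chervonenkis inequality [18, Sec. 5.1] gives, with probability tending to one and simultaneously for all rectangles,

$$|\hat P(A)-P(A)|\le C\sqrt{\hat P(A)\log n/n}+C\log n/n .$$

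A cut at depth $l$ thus gives each child a fraction $\frac12+O(\epsilon_l)$ of the probability of its parent, where $\epsilon_l=\sqrt{2^l\log n/n}$. For large $n$, each child then receives a fraction at least $1/(3B^2)$ of the side being cut. Diameters at depth $l$ are consequently at most $C\vartheta^l$ for some $\vartheta<1$.

The Lipschitz condition improves the fraction of the side to $\frac12+O(\vartheta^l+\epsilon_l)$. These errors have a bounded sum along every branch. Hence both sides of every leaf lie in $[ch,Ch]$.

**Regret on the other half.** Condition on such a tree. Let $f_T$ equal the average of $f$ on each leaf, so that $|f-f_T|\le Ch$. With $\hat P$ now the empirical law of the other half, set

$$\varepsilon_A=\frac{\hat P(A)}{P(A)}-1,\qquad\xi_A=\frac{\hat P_X(A^1)}{|A^1|}-1,\qquad\xi'_A=\frac{\hat P_Y(A^2)}{|A^2|}-1 .$$

Then

$$\hat D_1-\int\log f\,d\hat P=\int\log\frac{f_T}f\,d\hat P+\sum_A\hat P(A)\log(1+\varepsilon_A)-\sum_A\hat P(A)\log\big[(1+\xi_A)(1+\xi_A')\big].$$

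The first term has mean $O(\int(f-f_T)^2)=O(h^2)$ and variance $O(h^2/n)$. It is $O_P(h^2)$.

For the second term, use $(1+\varepsilon)\log(1+\varepsilon)=\varepsilon+\varepsilon^2/2-\varepsilon^3/6+O(\varepsilon^4)$, valid for all $\varepsilon\ge-1$.

- The linear part sums to zero.
- The quantity $n'\sum_AP(A)\varepsilon_A^2$ is Pearson's statistic, with mean $|T|-1$ and variance $O(|T|)$. The quadratic part is therefore $|T|/n+O_P(h^2)$.
- Since $nP(A)\asymp1/h$, binomial moments give $|\mathbb E\varepsilon_A^3|+\mathbb E\varepsilon_A^4=O(h^2)$. Replacing one observation changes $\sum_AP(A)\varepsilon_A^3$ by a quantity with second moment $O(h^2/n^2)$. By the Efron–Stein inequality, this sum has variance $O(h^2/n)$. The cubic and quartic parts are therefore $O_P(h^2)$.

For the third term, Chernoff's bound gives $|\xi_A|\le\frac12$ and $\hat P(A)\le2P(A)$ for all leaves, with probability tending to one. On that event,

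$$\sum_A\hat P(A)\log(1+\xi_A)=\sum_AP(A)\xi_A+\sum_AP(A)\varepsilon_A\xi_A+O\Big(\sum_AP(A)\xi_A^2\Big).$$

- The first sum is the centred sample average of $\int f_T(X_i,y)\,dy=1+O(h)$. It is $O_P(h/\sqrt n)$.
- The second sum is $\iint k\,d(\hat P-P)\,d(\hat P-P)$, where $k(z,z')=\mathbf 1\{x'\in A^1\}/|A^1|$ for $z\in A$. We have $0\le k\le C/h$ and $\mathbb Ek^2\le C/h$. The diagonal part is $O(1/(nh))$, and the degenerate off-diagonal part is $O_P(1/(n\sqrt h))$.
- The last sum has mean $O(1/(nh))$.

All three are $O_P(h^2)$, and the same holds for $\xi'_A$. Hence $\hat D_1-\int\log f\,d\hat P=|T|/n+O_P(n^{-2/3})$. Averaging over the two halves proves the upper bound.

**Optimality.** Use (12) with $M=\lceil n^{1/3}\rceil$, all $M^2$ squares, and $t_j=\pm\eta/M$ with independent uniform signs. For small $\eta$, these laws belong to $\mathcal C_B$ and have $I\ge c\eta^2M^{-2}$. As in Appendix IV, the likelihood ratio of the mixture satisfies

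$$\mathbb E_0\mathcal L^2\le\cosh(n\eta^2M^{-4})^{M^2}\le e^{\eta^4/2}.$$

Its total variation distance from the uniform law is thus as small as we wish. Hence $\mathcal D_n\ge cn^{-2/3}$ over $\mathcal C_B$ for every pair of error probabilities with sum below one. Lemma 1 transfers this bound to the regret. $\square$

## References

[1] M. E. Gonzalez, J. F. Silva, M. Videla and M. E. Orchard, "Data-driven representations for testing independence: Modeling, analysis and connection with mutual information estimation," arXiv:2110.14122, 2021.

[2] T. B. Berrett, R. J. Samworth and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, vol. 47, 2019.

[3] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

[4] B. Laurent, "Efficient estimation of integral functionals of a density," *Ann. Statist.*, vol. 24, 1996.

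[5] E. Giné and R. Nickl, "A simple adaptive estimator of the integrated square of a density," *Bernoulli*, vol. 14, 2008.

[6] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, 1996.

[7] Y. Han, J. Jiao, T. Weissman and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, 2020.

[8] Yu. I. Ingster, "Asymptotic minimax testing of independency hypothesis," *Zap. Nauchn. Sem. LOMI*, vol. 153, 1986; and "Minimax testing of the hypothesis of independence for ellipsoids in $l_p$," *Zap. Nauchn. Sem. POMI*, vol. 207, 1993.

[9] T. B. Berrett, I. Kontoyiannis and R. J. Samworth, "Optimal rates for independence testing via U-statistic permutation tests," *Ann. Statist.*, vol. 49, 2021 (numbering as in arXiv:2001.05513).

[10] M. S. Ermakov, "Minimax detection of a signal in a Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

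[11] D. L. Donoho and M. Nussbaum, "Minimax quadratic estimation of a quadratic functional," *J. Complexity*, vol. 6, 1990.

[12] H. Bahouri, J.-Y. Chemin and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[13] T. B. Armstrong and M. Kolesár, "Optimal inference in a class of regression models," *Econometrica*, vol. 86, 2018.

[14] G. A. Miller, "Note on the bias of information estimates," in *Information Theory in Psychology*, 1955.

[15] A. Nemirovski, "Topics in non-parametric statistics," in *Lecture Notes in Math.*, vol. 1738. Springer, 2000.

[16] P. Hall, "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *J. Multivariate Anal.*, vol. 14, 1984.

[17] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

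[18] S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.
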